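# A Square-Root Barrier for Linear Formulations of the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem asks for a baseline schedule and a max-weight set of jobs whose starting times can be kept after any disruption. We study the best integrality gap achievable by a linear formulation whose constraints may depend on all the data except the anchoring weights. Every feasible instance with $n$ jobs has a compact formulation with gap $O(\sqrt n)$, although it may be hard to construct. Conversely, there are instances with a single disruption on which every formulation with $r$ inequalities has gap at least $n^{1/2-o(1)}/(\log r)^{3/2}$. This holds with any number of additional variables, and even if all path covering inequalities are added. The proof yields the same lower bound for stable set polytopes, where the exponent $1/2$ is also optimal.

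**Keywords:** project scheduling, anchored decisions, integrality gap, extended formulations, stable sets.

## 1 Introduction

Some jobs of a large project involve subcontractors or equipment that must be booked long in advance. Their dates should hold even if other jobs run late. The Anchor-Robust Project Scheduling Problem (AnchRob) of (Bendotti *et al.* 2023) models this requirement. One chooses a baseline schedule that meets a deadline, together with a set of *anchored* jobs that never need to be moved. The total weight of this set is to be maximized.

The problem is NP-hard, and work on its exact solution has concentrated on strengthening linear relaxations. Two formulations were proposed in (Pass-Lanneau *et al.* 2020): a compact one, $\mathcal F_{zh}$, and one based on exponentially many path covering inequalities, $\mathcal F_h$. Neither relaxation dominates the other, which led to a Branch-and-Cut algorithm that uses both. In (Bendotti *et al.* 2021), $\mathcal F_{zh}$ was shown to give a polyhedral characterization under a single disruption of fixed length, provided that all paths from source to sink are critical. This leaves the question of how much a different formulation, possibly with new variables, could gain on general instances.

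**Contributions.** We determine the best worst-case gap of compact formulations up to a factor $n^{o(1)}$, where $n$ is the number of jobs. The constraints are allowed to depend on everything except the anchoring weights.

- The relaxations of $\mathcal F_{zh}$ and $\mathcal F_h$, taken together, can have gap $\Omega(n/\log n)$. On every feasible instance, $O(n)$ further variables and inequalities reduce the gap to $O(\sqrt n)$. They cannot in general be found in polynomial time unless P = NP.
- The main result is that the exponent $1/2$ cannot be improved. On some instances, every linear formulation with $2^{n^{o(1)}}$ inequalities has gap at least $n^{1/2-o(1)}$, even after all path covering inequalities are added. No complexity assumption is used. The instances have a single disruption, and each of their jobs lies on a critical path. They are thus close to the case where $\mathcal F_{zh}$ is exact.

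The main result rests on a lower bound for stable sets. For graphs with $N$ vertices, it was shown in (Bazzi *et al.* 2015) that polynomial-size relaxations can have unbounded gap. The same paper derives from (Feige and Jozeph 2014) a linear-size relaxation with gap $O(\sqrt N)$. Combining their lower bound with (Kothari *et al.* 2017) shows that a constant factor requires size $2^{N^{\Omega(1)}}$. The recent preprint (arXiv:2612.35578, 2026) obtains exponential size bounds for every fixed factor. The factor $N^{1-\varepsilon}$ of (Braverman and Moitra 2013) concerns another model, in which the constraints cannot depend on the graph. We prove that the $O(\sqrt N)$ upper bound is optimal up to a factor $N^{o(1)}$. To our knowledge this was not known.

Several ingredients are borrowed. Our graphs are conflict graphs of partial assignments, as in (Feige *et al.* 1996). Bounded independence is obtained from an expanding set system, as in (Siegel 2004). Conflict graphs and bounded independence also appear in (arXiv:2612.35578, 2026). The size bound is a rectangle corruption argument, a method applied to approximate formulations in (Braun *et al.* 2012). The new point is a corruption bound that needs only bounded independence and only local errors of constant size, so that almost nothing is lost in the number of vertices.

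## 2 The problem and its relaxations

Let $J$ be a set of $n$ jobs with processing times $p\in\mathbb R_+^J$. The precedence graph $G$ is acyclic, with vertex set $\bar J=J\cup\{s,t\}$, source $s$ and sink $t$. We write $i\prec j$ if $i\ne j$ and $G$ has an $i$–$j$ path. In $G(p)$, an arc $(i,j)$ has length $p_i$, with $p_s=0$. A *schedule* of $G(p)$ is a vector $x$ with $x_s=0$ and $x_j-x_i\ge p_i$ on every arc. It is a *baseline schedule* if $x_t\le M$, where $M$ is the deadline. All instances are assumed feasible, that is, to have a baseline schedule.

Let $\Delta\subseteq\mathbb R_+^J$ be the uncertainty set. A set $H\subseteq J$ is *anchored w.r.t.* $x$ if, for each $\delta\in\Delta$, some schedule of $G(p+\delta)$ coincides with $x$ on $H$. It is *anchored* if this holds for some baseline schedule. Subsets of anchored sets are anchored. Given weights $a\in\mathbb R_+^J$, (AnchRob) asks for an anchored set of maximum weight.

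Let $L_0(i,j)$ be the length of a longest $i$–$j$ path in $G(p)$. Let $L_\Delta(i,j)$ be the maximum of the same quantity in $G(p+\delta)$ over $\delta\in\Delta$.

**Proposition 1.** *(Bendotti* et al. *2023) A set $H$ is anchored w.r.t. a schedule $x$ of $G(p)$ if and only if $x_j-x_i\ge L_\Delta(i,j)$ whenever $i\in H\cup\{s\}$, $j\in H$ and $i\prec j$.*

Following (Bendotti *et al.* 2021), *1-disruption uncertainty* means that $\Delta=\{\delta\ge0:\sum_i\delta_i\le\hat\delta\}$ for some $\hat\delta$. The graph $G(p)$ is *quasi-critical* if every job lies on a longest $s$–$t$ path.

Both formulations of (Pass-Lanneau *et al.* 2020) use the incidence vector $h$ of the anchored set. Formulation $\mathcal F_{zh}$ asks for a baseline schedule $z$ such that
$$z_j-z_i\ \ge\ L_0(i,j)+\big(L_\Delta(i,j)-L_0(i,j)\big)h_j\qquad\forall j\in J,\ i\prec j .$$
Formulation $\mathcal F_h$ consists of the inequalities
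$$\sum_{i\in V(P)}h_i\le |V(P)|-1. \tag{PathCov}$$
Here $P$ ranges over the $s$–$t$ paths of length greater than $M$ in the transitive closure of $G$, and $V(P)$ is the set of jobs of $P$. Arcs entering $t$ have length $L_0$ and the others have length $L_\Delta$. These inequalities are valid, so none of the sets $V(P)$ is anchored.

We now define the class of all linear relaxations. Let $\mathcal H$ be the family of anchored sets of an instance, or the family of stable sets of a graph. A *relaxation* of $\mathcal H$ is a polyhedron in the variables $h$ and any additional variables, whose projection on $h$ contains the incidence vector $\chi^H$ of every $H\in\mathcal H$. Its *size* is its number of inequalities. Equations are not counted, and the coefficients are arbitrary reals.

For weights $a\ge0$, let $\mathrm{OPT}(a)$ be the maximum weight of a member of $\mathcal H$. The *value* of the relaxation is the supremum of $a\cdot h$ over it. Its *gap* is the least $\gamma$ such that the value is at most $\gamma\,\mathrm{OPT}(a)$ for all $a\ge0$. One relaxation thus serves all weights, as is the case for $\mathcal F_{zh}$ and $\mathcal F_h$. Without this requirement, the single inequality $a\cdot h\le \mathrm{OPT}(a)$ would close the gap.

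We use the easy direction of the factorization theorem of (Yannakakis 1991).

**Lemma 1.** *Consider a relaxation of size $r$, a number $B$, and a set $\mathcal A$ of weight vectors for which the value is at most $B$. There are nonnegative functions $u_j$ and $v_j$ such that*
$$B-a\cdot\chi^H=\sum_{j=0}^r u_j(a)\,v_j(H)\qquad\forall a\in\mathcal A,\ H\in\mathcal H .$$

*Proof.* For each $H$, fix a point of the relaxation with $h=\chi^H$. Let $v_j(H)$ be the slack of the $j$-th inequality at this point, and let $v_0=1$. By linear programming duality, $B-a\cdot h$ coincides on the relaxation with a nonnegative combination of the $r$ slacks and the constant $1$. Take its coefficients as the $u_j(a)$. ∎

All logarithms are in base 2. We set
$$\lambda(n)=2^{\sqrt{\log n\,\log\log n}} .$$
Note that $\lambda(n)=n^{o(1)}$, and that $\lambda(n)$ eventually exceeds every fixed power of $\log n$.

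## 3 Two bounds on the integrality gap

### 3.1 A compact formulation with gap $O(\sqrt n)$

The upper bound adapts the greedy argument used for stable sets in (Feige and Jozeph 2014), (Bazzi *et al.* 2015). It holds for any uncertainty set.

**Theorem 1.** *For every integer $\sigma\ge1$, every instance with $n$ jobs has a relaxation of size at most $n^\sigma+3n+1$ and gap at most $2\lceil\sqrt{n/\sigma}\,\rceil$.*

*Proof.* Let $g=\lceil\sqrt{n/\sigma}\,\rceil$. Remove from $J$ an anchored set of at least $g\sigma$ jobs, and repeat as long as possible. At most $n/(g\sigma)\le g$ sets are removed. Let $J'$ be the set of remaining jobs. Let $\mathcal S$ consist of the removed sets and of the nonempty anchored subsets of $J'$ with at most $\sigma$ jobs. Consider the system
$$0\le h\le\sum_{S\in\mathcal S}y_S\,\chi^S,\qquad \sum_{S\in\mathcal S}y_S\le 2g,\qquad y\ge0 .$$
It has the stated size, since $|\mathcal S|\le n+n^\sigma$.

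If $H$ is anchored, then $|H\cap J'|<g\sigma$, so $H\cap J'$ is a union of at most $g$ members of $\mathcal S$. Hence $H$ is covered by at most $2g$ members of $\mathcal S$, and the system is a relaxation. Every member of $\mathcal S$ is anchored, so $a\cdot h\le 2g\,\mathrm{OPT}(a)$ for every feasible $h$. ∎

Adding the system for $\sigma=1$ to $\mathcal F_{zh}$ gives a valid compact formulation with gap at most $2\lceil\sqrt n\,\rceil$.

### 3.2 A lower bound for all small formulations

**Theorem 2.** *There is a constant $C$ such that, for every large $n$, some instance with at most $n$ jobs has the following properties.*

*(i) It has 1-disruption uncertainty with $\hat\delta=2$, a quasi-critical precedence graph, and integer processing times in $[0,n]$.*

*(ii) For every $r\ge2$ and every relaxation of size at most $r$, there are weights $a\in\{0,1\}^J$ with $\mathrm{OPT}(a)\ge1$ for which the relaxation, with all (PathCov) inequalities added, has value at least*
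$$\frac{\sqrt n}{(\log r)^{3/2}\,\lambda(n)^{C}}\ \mathrm{OPT}(a).$$

The (PathCov) inequalities are not counted in $r$. The theorem therefore applies to the root relaxation of any cutting plane method that separates (PathCov) exactly, along with any fixed family of at most $r$ other inequalities.

Let $\gamma(n,r)$ be the worst case, over instances with at most $n$ jobs, of the best gap achieved by a relaxation of size at most $r$. Theorems 1 and 2 give the following.

**Corollary 1.** *If $4n+1\le r\le2^{n^{o(1)}}$, then $n^{1/2-o(1)}\le\gamma(n,r)\le2\lceil\sqrt n\,\rceil$. For every fixed $\varepsilon\in(0,1/3)$,*
$$n^{(1-3\varepsilon)/2-o(1)}\ \le\ \gamma\big(n,2^{n^\varepsilon}\big)\ \le\ n^{(1-\varepsilon)/2+o(1)} .$$

Theorem 2 will be deduced from its counterpart for stable sets.

**Theorem 3.** *There is a constant $C'$ such that, for every large $N$, some graph with at most $N$ vertices has the following property. For every $r\ge2$ and every relaxation of its stable sets of size at most $r$, there are nonzero $0/1$ weights $a$ for which the value is at least*
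$$\frac{\sqrt N}{(\log r)^{3/2}\,\lambda(N)^{C'}}\ \mathrm{OPT}(a).$$

## 4 Proof of the lower bound

### 4.1 From graphs to projects

A reduction with one job per edge would weaken the exponent. The next construction uses one arc per edge, and only logarithmically many jobs per vertex.

**Proposition 2.** *Let $K=(V,E)$ be a graph with $N\ge2$ vertices. One can build in polynomial time an instance with $N(\lceil\log N\rceil+5)$ jobs and $V\subseteq J$, in which a subset of $V$ is anchored if and only if it is stable in $K$. The instance has 1-disruption uncertainty with $\hat\delta=2$, a quasi-critical precedence graph, and integer processing times in $[0,2N]$.*

*Proof.* Let $V=\{0,\dots,N-1\}$, $\ell=\lceil\log N\rceil$ and $T=2N+1$. Each job $i$ is described by an interval $[b_i,e_i]$, and has processing time $p_i=e_i-b_i$. We give $s$ the interval $[0,0]$ and $t$ the interval $[T,T]$.

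For $u\in V$ and $0\le j<\ell$, let $\mu(u,j)$ be obtained from the binary expansion of $u$ by setting bit $j$ to 1 and all lower bits to 0. Note that $\mu(u,j)<2N$. The jobs and arcs are as follows.

- Each $u\in V$ is a *vertex job*, with interval $[u+1,u+1]$.
- If bit $j$ of $u$ is 0, there is an *exit job* $(u,j)$ with interval $[u+1,\mu(u,j)]$, and an arc from $u$ to it.
- If bit $j$ of $u$ is 1, there is an *entry job* $(u,j)$ with interval $[\mu(u,j)+1,u+1]$, and an arc from it to $u$.
- For each edge $uv$ with $u<v$, let $j$ be the highest bit in which $u$ and $v$ differ. There is an *edge arc* from the exit job $(u,j)$ to the entry job $(v,j)$.
- For $y=1,\dots,2N$, there are a *head job* $\alpha_y$ with interval $[0,y]$ and a *tail job* $\omega_y$ with interval $[y,T]$, with arcs $s\to\alpha_y\to\omega_y\to t$.
- For each vertex, exit or entry job $i$, there are arcs $\alpha_{b_i}\to i\to\omega_{e_i}$.

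The graph is acyclic, since edge arcs go from smaller to larger vertices. Set $\hat\delta=2$ and $M=T+2$.

For an edge arc we have $\mu(u,j)=\mu(v,j)$, so the second interval begins one unit after the first one ends. On every other arc, the second interval begins exactly when the first one ends. Hence
$$\text{an $i$–$j$ path with $k$ edge arcs has length } b_j-b_i-k. \tag{1}$$
Every job lies on an $s$–$t$ path without edge arcs, so $G(p)$ is quasi-critical. For vertex jobs $u\prec v$ we have $L_\Delta(u,v)=L_0(u,v)+2$. For every vertex job $u$ we have $L_\Delta(s,u)=b_u+2$ and $L_0(u,t)=T-b_u$.

Let $H\subseteq V$ be anchored w.r.t. a baseline schedule $x$. For $u\in H$, Proposition 1 gives $x_u\ge b_u+2$, and the deadline gives $x_u\le b_u+2$. If $H$ contained an edge $uv$ with $u<v$, then (1) would give
$$L_\Delta(u,v)=b_v-b_u+1>x_v-x_u,$$
contradicting Proposition 1. So $H$ is stable.

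Conversely, let $H$ be stable. Set $x_s=0$ and $x_i=b_i+2$ for all $i\ne s$. This is a baseline schedule, and $x_u=L_\Delta(s,u)$ for $u\in H$. A path between two vertex jobs uses no head or tail job, and its edge arcs trace a path of $K$ between them. So if $u,v\in H$ and $u\prec v$, every $u$–$v$ path has at least two edge arcs. By (1), $L_\Delta(u,v)\le b_v-b_u=x_v-x_u$. Hence $H$ is anchored. ∎

In these instances, the (PathCov) inequalities can gain at most a factor 2.

**Lemma 2.** *In the instance of Proposition 2, every vector $h$ with $0\le h\le\frac12\chi^V$ satisfies all (PathCov) inequalities.*

*Proof.* If $V(P)$ contains a job outside $V$, that job has $h_i=0$ and the inequality holds. Otherwise $V(P)$ is a non-anchored subset of $V$, so it has at least two jobs. The left-hand side is then at most $|V(P)|/2\le|V(P)|-1$. ∎

*Proof of Theorem 2, assuming Theorem 3.* Apply Proposition 2 to the graph of Theorem 3 with $N=\lfloor n/(2\log n)\rfloor$. For large $n$ the instance has at most $n$ jobs and satisfies (i).

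Consider a relaxation of size at most $r$. Add the equations $h_i=0$ for $i\notin V$ and the bounds $0\le h_u\le1$ for $u\in V$. The result is a relaxation of the stable sets of $K$, of size at most $r+2N$. Let $a$ be the weights given by Theorem 3, extended by zero, and let $h$ be an optimal point for them. By Proposition 2, $\mathrm{OPT}(a)$ is the same for the graph and for the project.

The projection of the original relaxation contains $h$ and $0$, hence $h/2$. By Lemma 2, this point satisfies all (PathCov) inequalities. Its weight is at least
$$\frac{\sqrt N}{2\,(\log(r+2N))^{3/2}\,\lambda(N)^{C'}}\ \mathrm{OPT}(a).$$
Since $\log(r+2N)\le2\log r\,\log n$, property (ii) follows for a suitable $C$. ∎

### 4.2 Agreement between a word and a codeword

Let $\Sigma$ be an alphabet with $q\ge2$ letters and let $\Omega$ be a finite set. All expectations are uniform. A map $c=(c_1,\dots,c_m):\Omega\to\Sigma^m$ is *$d$-wise uniform* if, for a random $\xi\in\Omega$, any $d$ or fewer of the letters $c_i(\xi)$ are independent and uniform. For a word $w\in\Sigma^m$, let
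$$A(w,\xi)=|\{i: w_i=c_i(\xi)\}| .$$

For $y\ge0$, put $\eta(y)=\min\{|y-1|,(y-1)^2\}$. Then
$$(y-1)(y'-1)\ \ge\ -\eta(y)-\eta(y')\qquad\forall y,y'\ge0. \tag{2}$$
Indeed, by symmetry it suffices to check the case $y<1<y'$. If $y'\le2$, then $(1-y)(y'-1)\le(y-1)^2+(y'-1)^2=\eta(y)+\eta(y')$. If $y'>2$, then $(1-y)(y'-1)\le y'-1=\eta(y')$.

The next lemma says that conditioning on an event of probability at least $2^{-d}$ biases the letters by $O(d)$ in total. It is a version of the classical level-one inequality. Its proof is the usual moment method under limited independence, as in (Schmidt *et al.* 1995).

**Lemma 3.** *Let $d\ge2$ be even and let $c$ be $d$-wise uniform. Let $\psi:\Omega\to[0,1]$ satisfy $\mathbb E\psi\ge2^{-d}$. For $y\in\Sigma$, put $\psi_i(y)=\mathbb E[\psi\mid c_i=y]/\mathbb E\psi$. Then*
$$W:=\sum_{i=1}^m\mathbb E_{y\in\Sigma}\,\eta(\psi_i(y))\ \le\ 30d .$$

*Proof.* We may assume $W\ge4d$. Let $f_i=\min\{\psi_i-1,1\}$. Then
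$$|f_i|\le1,\qquad f_i\cdot(\psi_i-1)=\eta(\psi_i),\qquad f_i^2\le\eta(\psi_i).$$
Let $Z=\sum_i\big(f_i(c_i)-\mathbb Ef_i\big)$. We have
$$\frac{\mathbb E[\psi Z]}{\mathbb E\psi}=\sum_i\mathbb E_y\big[f_i(y)(\psi_i(y)-1)\big]=W .$$
Since $d$ is even, Jensen's inequality gives
$$W^d\le\frac{\mathbb E[\psi Z^d]}{\mathbb E\psi}\le2^d\,\mathbb E Z^d. \tag{3}$$

The moment $\mathbb EZ^d$ is unchanged if the $c_i$ are made fully independent, so we bound it in that case. The summands of $Z$ are centered and bounded by 2, and their variances sum to at most $W$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\theta Z}\le e^{\theta^2W}$ whenever $|\theta|\le1/2$. Take $\theta=\sqrt{d/W}$ and use $(\theta Z)^d\le d!\cosh(\theta Z)$. This yields
$$\mathbb EZ^d\le d^d\,\theta^{-d}e^{d}=(e^2dW)^{d/2}.$$
With (3), it follows that $W\le4e^2d<30d$. ∎

**Proposition 3.** *Let $d\ge2$ be even, let $c$ be $d$-wise uniform, and let $B=m/(240d)$. Let $\mathcal W$ contain at least half of the words of $\Sigma^m$. Suppose that*
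$$B-A(w,\xi)=\sum_{j=1}^{\rho}u_j(w)\,v_j(\xi)\qquad\forall w\in\mathcal W,\ \xi\in\Omega,$$
*where the $u_j$ and $v_j$ are nonnegative. Then $\rho\ge2^d/m$.*

*Proof.* Let $w\in\Sigma^m$ and $\xi\in\Omega$ be independent and uniform. Define
$$\Lambda(w,\xi)=60d+qA(w,\xi)-m .$$
We bound $X=\mathbb E\big[\mathbf 1_{\mathcal W}(w)\,(B-A)\,\Lambda\big]$ from both sides.

Fix $w$. As a function of $\xi$, $A$ is a sum of $m$ pairwise independent indicators of mean $1/q$. Hence
$$\mathbb E_\xi\big[(B-A)\Lambda\big]=60d\Big(B-\frac mq\Big)-m\Big(1-\frac1q\Big)\le\frac m4-\frac m2 .$$
Therefore $X\le-m/8$.

Each term of the factorization is at most $B$. After rescaling, it can be written as $B\,\varphi(w)\psi(\xi)$, where $\varphi$ and $\psi$ take values in $[0,1]$. Extend $\varphi$ by zero outside $\mathcal W$. We claim that
$$\mathbb E[\varphi\psi\Lambda]\ge-m2^{-d}. \tag{4}$$
If $\mathbb E\varphi$ or $\mathbb E\psi$ is less than $2^{-d}$, this follows from $\Lambda\ge-m$.

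Otherwise, Lemma 3 applies to $\psi$. It also applies to $\varphi$, with the identity map of $\Sigma^m$ in place of $c$. Define $\varphi_i$ and $\psi_i$ accordingly. Both have mean 1, and
$$\mathbb E\big[\varphi\psi\cdot q\,\mathbf 1_{w_i=c_i}\big]=\mathbb E\varphi\;\mathbb E\psi\;\mathbb E_y[\varphi_i(y)\psi_i(y)] .$$
By (2) and Lemma 3,
$$\frac{\mathbb E[\varphi\psi\Lambda]}{\mathbb E\varphi\,\mathbb E\psi}=60d+\sum_{i=1}^m\mathbb E_y\big[(\varphi_i(y)-1)(\psi_i(y)-1)\big]\ \ge\ 60d-30d-30d=0 .$$
This proves (4).

Summing over the terms gives $X\ge-\rho Bm2^{-d}$. Hence $\rho\ge2^d/(8B)\ge2^d/m$. ∎

### 4.3 The hard graphs

We now build a graph whose maximal stable sets give the codewords of a $d$-wise uniform map. Words will correspond to weight vectors. The graph has only slightly more than $mq$ vertices, which is what produces the exponent $1/2$.

**Proposition 4.** *There is a constant $C_0$ such that the following holds for every large $N$ and every even $d$ with $2\le d\le N^{1/3}$. There is a graph $K_{N,d}$ with at most $N$ vertices such that every relaxation of its stable sets whose size $r$ satisfies $N(r+1)<2^d$ has value at least*
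$$\frac{\sqrt N}{d^{3/2}\,\lambda(N)^{C_0}}\ \mathrm{OPT}(a)$$
*for some nonzero $0/1$ weights $a$.*

*Proof.* **Parameters.** Let $L=\lceil\log N\rceil$, and let $\mathbb F$ be a field whose order $Q$ is a power of two with $L\le Q<2L$. Set
$$\tau=\Big\lceil\sqrt{L/\log L}\,\Big\rceil,\qquad R=\big\lceil(4N)^{1/\tau}\big\rceil,\qquad\kappa=3LdR,\qquad\nu=L\kappa .$$
Then $Q^\tau$, $R$ and $\nu/d$ are all at most $\lambda(N)^{O(1)}$.

Let $k$ be the largest integer with $\nu Q^{2k-2\tau}\le N$. Since $d\le N^{1/3}$, we have $k\ge2\tau+1$ for large $N$. Also $Q^k\le N$, so $k\le L\le Q$. Put
$$\Sigma=\mathbb F^{\,k-2\tau},\qquad q=|\Sigma|,\qquad m=\nu q .$$
Then $mQ^k\le N$. The maximality of $k$ gives $\nu q^2Q^{2\tau+2}>N$, hence
$$q\ge\frac{\sqrt{N/d}}{\lambda(N)^{O(1)}}. \tag{5}$$

**An expanding set system.** Take $\nu$ variables, divided into $L$ groups of size $\kappa$. For $i=1,\dots,m$, form a set $S_i$ by choosing one variable from each of the first $k$ groups. We claim that the choices can be made so that:

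($*$) every nonempty $I\subseteq\{1,\dots,m\}$ with $|I|\le d$ contains an index $i$ such that fewer than $2\tau$ variables of $S_i$ belong to another set $S_{i'}$ with $i'\in I$.

Make all choices independently and uniformly. Fix $I$ of size $u\le d$, and reveal its $uk$ choices in order. Given the past, a choice repeats an earlier one with probability at most $u/\kappa$. The probability of at least $u\tau$ repeats is thus at most
$$\binom{uk}{u\tau}\Big(\frac u\kappa\Big)^{u\tau}\le\Big(\frac{eLd}{\kappa}\Big)^{u\tau}\le R^{-u\tau}\le(4N)^{-u}.$$
Since $m\le N$, the sum of these probabilities over all $I$ is at most $\sum_{u\ge1}4^{-u}<1$. So for some outcome, every such $I$ has fewer than $|I|\tau$ repeats.

A variable chosen $j\ge2$ times accounts for $j-1\ge j/2$ repeats. Hence fewer than $2|I|\tau$ of the choices made for $I$ involve a shared variable. Averaging over $i\in I$ gives ($*$). Fix such an outcome.

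**The code.** Choose distinct elements $\theta_1,\dots,\theta_k$ of $\mathbb F$. Define $\pi:\mathbb F^k\to\Sigma$ by
$$\pi(y)=\Big(\sum_{j=1}^k\theta_j^{\,l}\,y_j\Big)_{0\le l<k-2\tau},$$
with $0^0=1$. Any $k-2\tau$ columns of this Vandermonde matrix are linearly independent. So if any $2\tau$ coordinates of $y$ are fixed, $\pi$ is a bijection on the remaining ones.

Let $\Omega=\mathbb F^\nu$ and $c_i(\xi)=\pi(\xi|_{S_i})$, where $S_i$ is ordered by group. Let $I$ and $i$ be as in ($*$). Given the values of all variables of the other sets indexed by $I$, the letter $c_i$ is uniform. By induction on $|I|$, the map $c$ is $d$-wise uniform.

**The graph.** The vertices of $K_{N,d}$ are the pairs $(i,y)$ with $1\le i\le m$ and $y\in\mathbb F^{S_i}$. There are $mQ^k\le N$ of them. Two vertices are adjacent if they give different values to some variable.

For every $\xi\in\Omega$, the set $H_\xi=\{(i,\xi|_{S_i}):1\le i\le m\}$ is stable. Every stable set is contained in some $H_\xi$, since pairwise consistent partial assignments have a common extension.

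For $w\in\Sigma^m$, let $a^w$ give weight 1 to the vertices $(i,y)$ with $\pi(y)=w_i$, and weight 0 to the others. Then $a^w\ne0$, and
$$a^w\cdot\chi^{H_\xi}=A(w,\xi),\qquad\mathrm{OPT}(a^w)=\max_\xi A(w,\xi).$$

**Most words have a small optimum.** For fixed $\xi$ and uniform $w$, we have $\mathbb E\,2^{A}=(1+1/q)^m\le e^\nu$. By Markov's inequality and a union bound over $\xi$,
$$\Pr\big[\mathrm{OPT}(a^w)\ge4\nu\log Q\big]\le Q^\nu e^\nu Q^{-4\nu}\le\frac12 .$$
So the set $\mathcal W$ of words with $\mathrm{OPT}(a^w)<4\nu\log Q$ contains at least half of all words.

**One of them has a large relaxation value.** Consider a relaxation of size $r$ with $N(r+1)<2^d$. Suppose that its value is at most $B=m/(240d)$ for every $a^w$ with $w\in\mathcal W$. Lemma 1 and Proposition 3 then give $r+1\ge2^d/m\ge2^d/N$, a contradiction.

Hence, for some $w\in\mathcal W$, the ratio of the value to $\mathrm{OPT}(a^w)$ exceeds
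$$\frac{m}{240d\cdot4\nu\log Q}=\frac{q}{960\,d\log Q}.$$
Inequality (5) completes the proof. ∎

*Proof of Theorem 3.* Let $N'=\lfloor N/(2\log N)\rfloor$. Let $K$ be the disjoint union of the graphs $K_{N',d}$ over all powers of two $d$ with $2\le d\le N'^{1/3}$. It has at most $N$ vertices. A relaxation for $K$ is also a relaxation for each of these graphs, if the other coordinates are regarded as additional variables.

Given $r\ge2$, let $d$ be the least power of two with $2^d>N'(r+1)$. Then $d=O(\log r\,\log N)$. We claim that some nonzero $0/1$ weights give a value of at least
$$\frac{\sqrt{N'}}{d^{3/2}\lambda(N')^{C_0}}\ \mathrm{OPT}(a).$$
If $d\le N'^{1/3}$, this is Proposition 4, with the weights extended by zero. Otherwise the fraction is less than 1, and weight 1 on a single vertex suffices. The theorem follows by absorbing the powers of $\log N$ into $\lambda(N)^{C'}$. ∎

## 5 Comparison with the known formulations

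The construction of Section 4.1 also shows how far $\mathcal F_{zh}$ and $\mathcal F_h$ are from the best possible gap.

**Proposition 5.** *There are instances with arbitrarily many jobs, under 1-disruption uncertainty, on which the relaxation of $\mathcal F_{zh}$ with all (PathCov) inequalities added has gap $\Omega(n/\log n)$.*

*Proof.* Apply Proposition 2 to the complete graph on $N$ vertices, and let $a=\chi^V$. Then $\mathrm{OPT}(a)=1$. The vector $h=\frac12\chi^V$ has weight $N/2$, and it satisfies (PathCov) by Lemma 2.

Set $z_i=b_i$ for $s$, the head jobs and the entry jobs. Set $z_i=b_i+1$ for all other jobs and for $t$. This is a baseline schedule in which every arc entering a vertex job has slack 1. So $z_u-z_i\ge L_0(i,u)+1$ for all $u\in V$ and $i\prec u$. Since $L_\Delta(i,u)-L_0(i,u)\le2$, the pair $(z,h)$ is feasible for the relaxation of $\mathcal F_{zh}$. ∎

The improvement to $O(\sqrt n)$ in Theorem 1 requires finding large anchored sets, and some such preprocessing is unavoidable. For every $\varepsilon>0$, it is NP-hard to approximate the stability number within $N^{1-\varepsilon}$ (Zuckerman 2007). By Proposition 2, unless P = NP, no rational relaxation that can be written down in polynomial time has gap at most $n^{1-\varepsilon}$ on all instances. Theorem 2 shows that unlimited preprocessing brings the exponent for compact formulations down to $1/2$ and no further.

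Three questions remain open. The optimal dependence on the size $r$ lies between $(\log r)^{-3/2}$ and roughly $(\log r)^{-1/2}$. The set system of Proposition 4 is obtained by a probabilistic argument, so the hard instances are not explicit. Finally, the proof applies to linear relaxations only, and we do not know whether semidefinite relaxations meet the same barrier.
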